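# Limits of Loss Design for Gradient-Based Value Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Mean Square Bellman Error (MSBE) of an $n$-state Markov chain with discount factor $\gamma$ can have condition-number of order $n^2/(1-\gamma)^2$. We ask how much of this can be removed by minimizing a different loss. In the tabular setting, we consider all smooth losses that are stationary at the true value function and are sums of terms that each read the transitions and rewards of at most $N$ states. For $\gamma\ge 1/2$, $N\le 1/(1-\gamma)$, and $n$ larger than a fixed polynomial in $N$, we show that the best achievable worst-case condition-number is $\Theta\big(n^2/(N^4(1-\gamma)^2)\big)$. With the best diagonal preconditioner for each chain, it is $n/(N^3(1-\gamma)^2)$, up to a factor $O(\log^3 2N)$. The lower bounds already hold on deterministic chains. Both upper bounds come from a loss that bootstraps after the trajectory has visited a random number of distinct states. In the same regime, its worst-case condition-number is smaller than that of the $N$-step MSBE by a factor of order $N^2$.

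## 1 Introduction

Value estimation by gradient descent on a loss function (Baird, 1995) avoids the instability of Temporal Difference (TD) learning, but it can be much slower (Schoknecht & Merke, 2003). Sharifnassab and Sutton (2023) traced this slowness to the conditioning of MSBE. Their Theorem 3.1(b) gives an $n$-state chain on which the tabular MSBE has condition-number at least $\gamma^4n^2/(1-\gamma)^2$. The factor $n^2$ is present even for short horizons, whereas the rate of synchronous expected TD updates does not depend on $n$ at all.

Their remedy, the RAN algorithm, changes the optimizer. One could instead change the loss, by reweighting residuals, looking several steps ahead, or coupling the residuals of different states. Their example does not rule this out. Every state in it moves directly to one absorbing state, so a loss that looks two steps ahead and recognizes self-loops can have condition-number one on it.

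In this paper, we determine how far a change of loss can go in the tabular case. We call a loss $N$-local if each of its terms reads the environment at no more than $N$ states. We show that every smooth $N$-local loss that is stationary at the true values has worst-case condition-number $\Omega(n^2)$, for fixed $N$ and $\gamma$. Even the best diagonal preconditioner leaves a condition-number of $\Omega(n)$.

We then find the exact dependence on all three parameters, for $\gamma\ge1/2$, $N\le1/(1-\gamma)$, and $n$ polynomially large in $N$. A budget of $N$ states reduces the worst-case condition-number by a factor of order $N^4$, and by no more. We give a loss that achieves this reduction. Finally, we bound the convergence rates of gradient descent and of the mean RAN iteration with constant parameters.

## 2 Background

We consider a Markov chain on $\{1,\dots,n\}$ with transition matrix $P$, reward vector $r$, and discount factor $\gamma\in(0,1)$. This is a Markov decision process under a fixed policy. Its value function is $v=(I-\gamma P)^{-1}r$, and we estimate $v$ by a table $w\in\mathbb R^n$. A *deterministic chain* is given by a successor map $f$. We write $P_f$ for its transition matrix and let $X_f=I-\gamma P_f$.

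A loss $L$ is **$N$-local** if, on deterministic chains,
$$
L(w;f,r)=\sum_{U\subseteq\{1,\dots,n\},\ |U|\le N}L_U\big(w;\,f|_U,\,r|_U\big), \tag{1}
$$
where each $L_U$ is twice continuously differentiable in $(w,r|_U)$ near the origin. The terms may involve all the weights, may depend on $n$, $\gamma$ and the state labels, and need not be convex. The loss is **consistent** if $\nabla_wL(X_f^{-1}r;f,r)=0$ for all $f$ and all $r$ near zero.

To see where (1) comes from, consider a randomized procedure that adaptively samples transitions from at most $N$ distinct states and returns a sample loss. Its expected loss has the form (1), where $L_U$ is the contribution of the event that the set of sampled states is $U$. For example:

- MSBE and the Huber Bellman error (Patterson et al., 2023) are $1$-local under any fixed state distribution.
- The kernel loss of Feng et al. (2019) is $2$-local under any fixed state distribution.
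- The $N$-step MSBE is $N$-local under any fixed distribution of start states.
- The Monte Carlo value-error is $n$-local, and has condition-number one under uniform weights.

Let $H(f)=\nabla^2_wL(0;f,0)$ be the Hessian at the true value function when the rewards are zero. For MSBE and its multi-step and kernel variants, the Hessian is the same for all weights and rewards. For a positive definite Hessian $H$, let
$$
\mathcal C=\frac{\lambda_{\max}(H)}{\lambda_{\min}(H)},\qquad
\mathcal C_{\rm diag}=\inf\{\kappa:\ D\preceq H\preceq\kappa D\text{ for some positive diagonal }D\}.
$$
Both are infinite if $H$ is not positive definite. Thus $\mathcal C_{\rm diag}$ is the condition-number under the best per-coordinate step-sizes, chosen with full knowledge of the chain.

## 3 Every local loss is ill-conditioned

**Theorem 1.** *There are absolute constants $c,c_0>0$ such that the following hold for any $\gamma\in(0,1)$, any $N\ge1$, any $n\ge(2N/\gamma^N)^{c_0}$, and any consistent $N$-local loss on $n$ states.*

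*a) There is a deterministic chain for which*
$$
\mathcal C\ \ge\ c\,\gamma^{16N}\,\frac{n^2}{N^4(1-\gamma)^2}. \tag{2}
$$

*b) There is a deterministic chain for which*
$$
\mathcal C_{\rm diag}\ \ge\ c\,\gamma^{16N}\,\frac{n}{N^3\log_2^3(2N)\,(1-\gamma)^2}.
$$

*c) If a positive definite matrix $W$ satisfies $W\preceq H(f)\preceq\kappa W$ for all deterministic chains $f$, then $\kappa$ is at least the right hand side of (2).*

The proof is given in Appendix A. We refer to
$$
\gamma\ge\tfrac12,\qquad N\le\frac1{1-\gamma},\qquad n\ge(8N)^{c_0} \tag{3}
$$
as the *bootstrapping regime*. Here $\gamma^N\ge1/4$, so Theorem 1 applies and $\gamma^{16N}$ is bounded below by a constant.

The hard chains are deterministic, so the obstruction is unrelated to double sampling. Part (c) concerns features chosen before the chain is known. If $w=\Phi\theta$ and $\Phi$ has rank $n$, the nonzero eigenvalues of the Hessian in $\theta$ are those of $W^{-1}H$, with $W=(\Phi\Phi^T)^{-1}$. Hence no such features improve on (2), provided that one step-size must serve all chains.

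## 4 A review of the polynomial method

Each entry of $H(f)$ is a polynomial of degree at most $N$ in the indicators $\mathbf 1\{f(s)=t\}$. The polynomial method (Minsky & Papert, 1969; Nisan & Szegedy, 1994) averages such a polynomial over symmetries and then applies an inequality from approximation theory. We use Markov's inequality (see Cheney, 1966): a real polynomial $p$ of degree at most $d$ satisfies
$$
\max_{[0,R]}|p'|\ \le\ \frac{2d^2}{R}\,\max_{[0,R]}|p|. \tag{4}
$$

We now outline how this leads to Theorem 1. A constant fraction of all states can be redirected into a single path. By (4), the curvature that one of them adds to that path is at most about $1/n$ of the largest eigenvalue. This gives one factor of $n$.

The other factor of $n$, and the horizon, come from a direction that has size $1/(1-\gamma)$ on $\Theta(n)$ states while its Bellman residual is confined to $N$ states of a cycle. Consistency forces the curvature in this direction to come only from states near that residual.

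Two difficulties remain. First, the overall scale of the Hessian may differ between chains. We handle this by working at a chain that maximizes the scale. Second, a direct use of (4) loses powers of $N$. We recover them by placing the redirected states at the ends of paths of length $\ell$, which lowers the degree to $N/\ell$, and by doing so for all dyadic $\ell$ at once.

## 5 Our loss: DSBE

The $N$-step MSBE does not match Theorem 1. The chain of Sharifnassab and Sutton (2023) has $P^N=P$, so their bound applies with $\gamma^N$ in place of $\gamma$. It gives $\mathcal C\ge\gamma^{4N}n^2/(1-\gamma^N)^2$, which is $\Omega(n^2/(N^2(1-\gamma)^2))$ in the regime (3). The cause is that many states bootstrap from the same state. We therefore spread each bootstrap over many different states.

Let $m=\lceil N/4\rceil$, and draw $k$ uniformly from $\{m,\dots,2m-1\}$. Let $\tau$ be the first time at which the trajectory $S_0,S_1,\dots$ has visited $k+1$ distinct states. If this never happens, let $\tau=\infty$ and omit the bootstrap term below. Define
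$$
\Delta_w(s)=\mathbb E\Big[\sum_{t<\tau}\gamma^tr(S_t)+\gamma^\tau w(S_\tau)\ \Big|\ S_0=s\Big]-w(s).
$$
The *Distinct-State Bellman Error* (DSBE) is $\frac1n\sum_s\Delta_w(s)^2$.

Two independent rollouts from $s$ give an unbiased estimate of $\Delta_w(s)^2$. Together they sample transitions from at most $4m-3\le N$ distinct states. On a stochastic chain, they may revisit these states many times. On a deterministic chain, $2m-1$ transitions determine $\Delta_w(s)$.

**Theorem 2.** *For any $\gamma\in(0,1)$ and $1\le N\le n$, DSBE is consistent and $N$-local. On every chain, deterministic or not,*
$$
\mathcal C\le\frac{4n^2}{m^2(1-\gamma^m)^2},\qquad \mathcal C_{\rm diag}\le\frac{4n}{m(1-\gamma^m)^2}.
$$
*If $N\le1/(1-\gamma)$, these bounds are at most $4096\,n^2/(N^4(1-\gamma)^2)$ and $1024\,n/(N^3(1-\gamma)^2)$, respectively.*

The proof is given in Appendix B. In the regime (3), Theorem 1(a) is therefore tight up to a constant, and Theorem 1(b) is tight up to a factor $O(\log^32N)$. The same proof gives $\mathcal C\le4n^2/(1-\gamma)^2$ for the uniformly weighted MSBE. So in this regime, MSBE is optimal up to a constant whenever $N$ is bounded.

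As an example, let $\gamma=0.999$, $N=100$ and $n\ge100$. The worst-case condition-number exceeds $990{,}000\,n^2$ for MSBE and $73\,n^2$ for the $100$-step MSBE. For DSBE it is below $11\,n^2$.

## 6 Consequences for gradient descent and RAN

Consider a quadratic loss with Hessian $H$, zero rewards, and a positive diagonal step-size matrix $\beta$. The iteration
$$
\mathbf m\leftarrow\lambda\mathbf m+\beta H(w-\mathbf m),\qquad w\leftarrow w-\alpha\mathbf m \tag{5}
$$
includes the mean dynamics of RAN. Indeed, take $H$ to be the Hessian of MSBE$/2$, a deterministic chain, and independently sampled states. Then (5) is the expectation of the RAN update in Eq. (11) of Sharifnassab and Sutton (2023).

For a linear iteration with spectral radius $\varrho<1$, we call $1/(1-\varrho)$ its *time constant*. It is infinite if $\varrho\ge1$.

**Corollary 3.** *Consider the regime (3) and any consistent $N$-local quadratic loss. For each iteration below, there is a deterministic chain on which the stated bound holds for all constant parameters $\alpha>0$, $\lambda$, and $\beta$.*

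| Iteration | Time constant |
|---|---|
| $w\leftarrow w-\alpha Hw$ | $\Omega\big(n^2N^{-4}(1-\gamma)^{-2}\big)$ |
| $w\leftarrow w-\beta Hw$ | $\Omega\big(n\,(N\log 2N)^{-3}(1-\gamma)^{-2}\big)$ |
| Iteration (5) | $\Omega\big(\sqrt n\,(N\log2N)^{-3/2}(1-\gamma)^{-1}\big)$ |

The proof is given in Appendix C. In comparison, the synchronous expected TD update $w\leftarrow r+\gamma Pw$ has time constant $1/(1-\gamma)$ for every $n$. The corollary does not cover the time-varying step-sizes or the outlier-splitting used in the RANS variant of RAN.

## 7 Related works

Wang and Ueda (2021) found that the condition-number of MSBE scales with $n^2$ on an undiscounted path and with $(1-\gamma)^{-2}$ on a cycle. Sharifnassab and Sutton (2023), the closest work to ours, obtained the product of these factors on a single chain, as well as a horizon-dependent bound for every chain. These lower bounds concern one particular loss. Theorem 1 holds for all consistent local losses and allows for diagonal preconditioning.

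On the upper bound side, Lee and Yang (2026) placed the Bellman residual between two quadratics with ratio $(1+\gamma)^2n^2/(1-\gamma)^2$. Goyal and Grand-Clément (2019) observed that converting the sup-norm constants of the Bellman operator to Euclidean ones loses a factor of $n$. Theorem 1 shows that a dependence on $n$ persists for every local objective.

Barnard (1993) showed that TD is not a gradient method in general, and Ollivier (2018) showed that it is one for reversible chains. Schnell et al. (2025) studied the speed of TD through the theory of iterative methods. Bellman equations with randomized stopping times are treated in general by Yu et al. (2018). DSBE uses such an equation, and our contribution there is the stopping rule and its analysis.

Several of our tools are standard. Symmetrization of polynomials whose input is a function appears in quantum query lower bounds (Aaronson & Shi, 2004). Passing from a grid to an interval by Markov's inequality is due to Ehlich and Zeller (1964) and Rivlin and Cheney (1966). We use the homomorphism expansion described by Lovász (2012), and the characteristic polynomial argument of Arjevani et al. (2016).

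## 8 Future works and discussion

We determined the best worst-case conditioning of a consistent local loss in the tabular bootstrapping regime. Several questions remain open. We did not optimize $c_0$, and we do not know the right order when $N$ is close to $n$. The logarithmic gap for diagonal preconditioning is also open. DSBE controls curvature, but we have not analyzed the variance of its sample gradients.

Our assumptions also show where better conditioning may be found. A loss weighted by the stationary distribution is in general not local, because drawing from that distribution can require reading many states. Theorem 1 also does not cover biased losses, saddle point formulations, or features adapted to the chain.

# Appendices

## A Proof of Theorem 1

Let $g=\gamma^{-N}$. The notation $O(\cdot)$ hides absolute constants. We write $O^*(x)$ for a quantity whose absolute value is at most $(2Ng)^{c'}x$, for an absolute constant $c'$. By choosing $c_0$ large, we can make each of the finitely many bounds of the form $O^*(n^{-1/3})$ below smaller than any given constant.

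We prove the three parts together. Suppose that for every $f$,
$$
D(f)\preceq H(f)\preceq\kappa D(f), \tag{6}
$$
where $D(f)$ is a positive multiple of $I$ in Case (a), a positive diagonal matrix in Case (b), and equal to $W$ in Case (c). It suffices to bound $\kappa$ from below.

### A.1 Reduction to local Hessians

Let $B(f)_{ij}=-\partial^2L/\partial w_i\partial r_j$, evaluated at $w=r=0$. Differentiating the consistency condition with respect to $r$ gives $H(f)=B(f)X_f$. For $Z\in\{H,B,D\}$, we average over all permutations $\pi$ of the states:
$$
\bar Z(f)_{ij}=\frac1{n!}\sum_\pi Z(\pi f\pi^{-1})_{\pi(i)\pi(j)}.
$$
Then $\bar H=\bar BX_f$ and $\bar D\preceq\bar H\preceq\kappa\bar D$. Each averaged matrix is invariant under the automorphisms of $f$.

We identify a deterministic chain with its directed graph. Connectivity, distances and balls refer to the underlying undirected graph. A *pattern* $F$ is a finite directed graph, possibly with loops, and $e(F)$ is its number of edges. We let $\hom(F,G)$ count the edge-preserving maps from $F$ to $G$. A *rooted* pattern has two marked vertices, which may coincide. For such a pattern, $\hom(F,G;i,j)$ counts the maps that send the roots to $i$ and $j$.

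Given a deterministic chain $G$ with at most $n/2$ states, let $f$ consist of two copies of $G$, padded with isolated absorbing states. For $i,j$ in the first copy, let $j'$ be the twin of $j$ in the second copy. Define
$$
(Z_G)_{ij}=\bar Z(f)_{ij}-\bar Z(f)_{ij'},\qquad Z\in\{H,B,D\}.
$$

**Lemma A.1.**

*(i) The matrix $H_G$ is symmetric, $H_G=B_GX_G$, and $D_G\preceq H_G\preceq\kappa D_G$. The matrix $D_G$ is positive diagonal, and is a multiple of $I$ in Cases (a) and (c).*

*(ii) We have*
$$
(H_G)_{ij}=\sum_Fc_F(G)\hom(F,G;i,j), \tag{7}
$$
*where $F$ ranges over connected rooted patterns with at most $N$ edges. Each $c_F(G)$ is a linear combination of products $\prod_k\hom(F_k,G)$, where the $F_k$ are connected unrooted patterns and $e(F)+\sum_ke(F_k)\le N$. The coefficients of this combination depend on $G$ only through its number of states. An expansion of the same form holds for $B_G$.*

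*Proof.* (i) The vectors $(y,-y,0)$ form the $-1$ eigenspace of the automorphism that swaps the two copies. This subspace is therefore invariant under $\bar H,\bar B,\bar D$ and $X_f$, and their restrictions to it are $H_G,B_G,D_G$ and $X_G$. In Case (c), $\bar D$ has the form $aI+b\mathbf 1\mathbf 1^T$, which restricts to $aI$.

(ii) By (1), each entry of $H(f)$ or $B(f)$ is a linear combination of products of at most $N$ indicators $\mathbf 1\{f(s)=t\}$. Such a product, together with the two indices of the entry, defines a rooted pattern. Its average over $\pi$ is a constant times the number of injective maps of that pattern into $f$ that send the roots to $i$ and $j$.

By Möbius inversion over partitions of the vertex set, this number is a linear combination of homomorphism counts of quotient patterns. Each quotient has at most $N$ edges, and its count factors over its connected components.

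If the roots lie in different components, the count is the same at $(i,j)$ and $(i,j')$, so the term cancels. If they lie in the same component $F$, the count vanishes at $(i,j')$, and $F$ contributes the factor $\hom(F,G;i,j)$ at $(i,j)$. Each other component $F_k$ contributes $2\hom(F_k,G)$ plus the number of padding states. Expanding the products gives (7). ∎

In particular, row $i$ of $H_G$ and of $B_G$ is supported on the ball of radius $N$ about $i$. Given the coefficients $c_F(G)$, that ball determines row $i$ of $H_G$.

### A.2 The hard chains

The *scales* are the powers of two $\ell\le N$. Let $J\le\log_2(2N)$ be their number. A *hub* of scale $\ell$ consists of the following parts.

- Its *spine* is a directed path with one state in each position $\ell,\dots,3N$.
- Each of its *stalks* is a directed path with one state in each position $1,\dots,\ell-1$. The last state of a stalk moves to the first state of the spine.
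- A stalk may carry *leaves*, which have position $0$ and move to the first state of that stalk.

For $\ell=1$ the stalks are empty, and their leaves move directly to the first state of the spine. Let $\Gamma(\ell;t,u)$ be the hub with $t+1$ stalks, one of which carries $u$ leaves while the others carry none. Set
$$
h=\Big\lfloor\frac n{1000N^8}\Big\rfloor,\quad R=2N^2h,\quad T=\lfloor n^{1/3}\rfloor,\quad
\mu_\ell=\frac1{20}\Big(\frac1J+\sqrt{\frac\ell N}\Big),\quad u_\ell=\Big\lfloor\frac{\mu_\ell n}T\Big\rfloor .
$$
For large $c_0$, we have $1/R=O^*(1/n)$, each of $T,u_\ell,\sqrt n$ is at most $R$, and $\mu_\ell n/2\le Tu_\ell\le\mu_\ell n$.

The chain $G_\sigma$ has three parts.

1. **A cycle** $0\to1\to\dots\to5N\to0$. The last state of every spine moves to state $0$ of this cycle.
2. **Fixed hubs.** These are $\Gamma(\ell;t,u)$ for every scale $\ell$ and all $t,u\in\{0,h,2h,\dots,R\}$, together with $\Gamma(1;0,1)$ and $\Gamma(1;0,\lfloor\sqrt n\rfloor)$.
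3. **A pool for each scale $\ell$.** It has $T+1$ hubs of scale $\ell$, each with stalks numbered $1,\dots,T$. It also has $T$ *bundles* of $u_\ell$ leaves each. The *configuration* $\sigma$ assigns each bundle $b$ to a hub of its pool, and the leaves of $b$ are attached to stalk number $b$ of that hub.

All the chains $G_\sigma$ have the same states. There are at most $11N^5$ fixed hubs, each with at most $6NR$ states, so they use at most $0.14n$ states. The bundles use at most $n\sum_\ell\mu_\ell\le0.23n$ states, and the rest number $O^*(n^{2/3})$. Hence $G_\sigma$ has at most $n/2$ states.

We write $H_\sigma,B_\sigma,D_\sigma$ for the matrices of Lemma A.1. Let $\Omega$ be the set of states outside the cycle. Then $|\Omega|\ge\sum_\ell Tu_\ell\ge n/40$. Choose $\sigma^*$ to maximize $\sum_{i\in\Omega}(D_\sigma)_{ii}$, and rescale $L$ and $D$ so that the maximum is $1$. Let
$$
(M,\|\cdot\|)=\begin{cases}(40\kappa/n,\ \|\cdot\|_2)&\text{in Cases (a) and (c)},\\ (\kappa,\ \|\cdot\|_\infty)&\text{in Case (b)}.\end{cases}
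$$
By Lemma A.1(i), for every $\sigma$ and every $y$ supported on $\Omega$,
$$
0\le y^TH_\sigma y\le M\|y\|^2. \tag{8}
$$

### A.3 The curvature contributed by one state

For any graph $\Gamma$ with finite degrees, let
$$
H_\sigma[\Gamma]_{ij}=\sum_Fc_F(G_\sigma)\hom(F,\Gamma;i,j).
$$
Let $K$ be this matrix for the infinite path $0\to1\to2\to\cdots$. Let $A_\sigma$ be the part of $K$ contributed by maps whose image contains $0$. It is supported on $\{0,\dots,N\}^2$.

We extend both matrices by zero to negative indices. Classifying maps by the smallest vertex of their image gives
$$
K_{ij}=(A_\sigma)_{ij}+K_{i-1,j-1},\qquad H_\sigma[\mathbb Z]_{ij}=\sum_{k\in\mathbb Z}(A_\sigma)_{i-k,j-k}, \tag{9}
$$
where $\mathbb Z$ is the two-sided infinite path.

**Lemma A.2.** *The matrix $A_\sigma$ is symmetric, and $A_\sigma z=0$ for $z_j=\gamma^{-j}$.*

*Proof.* The fixed hub $\Gamma(1;0,1)$ is a path with positions $0,\dots,3N$. Rows $i\le N$ of $K$ therefore equal the corresponding rows of $H_\sigma$. Symmetry of $A_\sigma$ follows from symmetry of $H_\sigma$ and (9).

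Place $z$ on this hub. Its residual $z_j-\gamma z_{j+1}$ vanishes at positions $j\le2N$. For $i\le N$, these positions contain the support of row $i$ of $B_\sigma$. Since $H_\sigma=B_\sigma X_{G_\sigma}$, we get $(Kz)_i=0$ for $i\le N$. By (9), $(A_\sigma z)_i=(Kz)_i-\gamma^{-1}(Kz)_{i-1}=0$. ∎

Fix a scale $\ell$ and a vector $y$ supported on positions $\ell,\dots,N$, with $\|y\|=1$. Place $y$ on the spine of $\Gamma(\ell;t,u)$ and let
$$
q_\sigma(t,u)=y^TH_\sigma[\Gamma(\ell;t,u)]\,y.
$$
Balls of radius $N$ about these positions stay inside the hub. So whenever this hub occurs in $G_\sigma$, the number $q_\sigma(t,u)$ equals $y^TH_\sigma y$, and (8) applies to it.

**Lemma A.3.** *For every $\sigma$, all entries of $A_\sigma$ are $O^*(M/n)$. For all integers $0\le t,u\le R$,*
$$
q_\sigma(t,u)=u\,y^TA_\sigma y+O^*\Big(M\,\frac{t+1}n+M\,\frac{u(t+u)}{n^2}\Big). \tag{10}
$$
*Moreover, $A_\sigma+\frac M{nN}I$ is positive semi-definite on vectors supported on $\{1,\dots,N\}$.*

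*Proof.* Classify the maps counted in $q_\sigma$ by which leafless stalks and which leaves they meet. This writes $q_\sigma$ as a linear combination of $\binom ta\binom ub$ with $a,b\le N$. So $q_\sigma$ is a polynomial of degree at most $N$ in each variable. By (8) and the fixed hubs, $|q_\sigma|\le M$ on the grid $\{0,h,\dots,R\}^2$.

Suppose that a univariate polynomial $p$ of degree at most $N$ is bounded by $M$ on $\{0,h,\dots,R\}$. Every point of $[0,R]$ is within $h/2$ of this grid, so (4) gives
$$
\max|p|\le M+\frac h2\cdot\frac{2N^2}R\max|p|=M+\frac12\max|p|.
$$
Applying this in each variable gives $|q_\sigma|\le4M$ on $[0,R]^2$. By (4), the first partial derivatives of $q_\sigma$ on this square are $O^*(M/n)$, and the second partial derivatives are $O^*(M/n^2)$.

The hubs $\Gamma(\ell;0,1)$ and $\Gamma(\ell;0,0)$ are paths that start at positions $0$ and $1$, respectively. Therefore
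$$
y^TA_\sigma y=q_\sigma(0,1)-q_\sigma(0,0)=O^*(M/n). \tag{11}
$$
Taking $\ell=1$ and polarizing bounds the entries of $A_\sigma$ that have positive indices. Row and column $0$ are then bounded using $A_\sigma z=0$, since $z_0=1$ and $z_j\le g$.

By (9), each entry of $K$ is a sum of at most $N+1$ entries of $A_\sigma$. Hence
$$
q_\sigma(0,0)=\sum_{i,j}y_iy_jK_{i-1,j-1}=O^*(M/n),
$$
and the derivative bound gives $q_\sigma(t,0)=O^*(M(t+1)/n)$. This proves (10) for $u=0$.

For $u\ge1$, the mean value theorem and (11) give
$$
q_\sigma(t,u)-q_\sigma(t,0)=u\,\partial_uq_\sigma(t,u'),\qquad y^TA_\sigma y=\partial_uq_\sigma(0,u''),
$$
for some $u',u''\in[0,u]$. The two derivatives differ by $O^*(M(t+u)/n^2)$, which proves (10).

Finally, take $\ell=1$, $t=0$ and $u=\lfloor\sqrt n\rfloor$. This hub occurs in $G_\sigma$, so $q_\sigma(0,u)\ge0$. By (10), $y^TA_\sigma y\ge-O^*(Mn^{-3/2})\ge-M/(nN)$. Since $\|y\|_2\ge\|y\|=1$, the last claim follows. ∎

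### A.4 A sharp bound at every scale

From now on, let $A=A_{\sigma^*}$.

**Lemma A.4.** *For every scale $\ell$ and every $y$ supported on $\{\ell,\dots,N\}$,*
$$
y^TAy\le\frac{6M}{\mu_\ell n}\Big(\frac N\ell\Big)^2\|y\|^2.
$$

*Proof.* Assume $\|y\|=1$ and write $u=u_\ell$. Pool $\ell$ has more hubs than bundles, so one of its hubs carries no leaves under $\sigma^*$. We call it the *target*. For $\xi\in\{0,1\}^T$, obtain $\sigma(\xi)$ from $\sigma^*$ by reassigning to the target each bundle $b$ of this pool with $\xi_b=1$. Place $y$ on the spine of the target, and let
$$
\phi(\xi)=y^TH_{\sigma(\xi)}y,\qquad\psi(\xi)=y^TA_{\sigma(\xi)}y.
$$

*We claim that $\phi$ and $\psi$ are polynomials of degree at most $N/\ell$ in $\xi$.* Consider a connected pattern with $e$ edges, either unrooted or with its roots sent to the spine of the target. By Lemma A.1(ii), it suffices to show that its count in $G_{\sigma(\xi)}$ has degree at most $e/\ell$.

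Write the count as $\sum_Sn_S(\xi)$, where $n_S$ counts the maps whose image meets exactly the set $S$ of bundles of pool $\ell$. The function $n_S$ depends only on $(\xi_b)_{b\in S}$, so it has degree at most $|S|$.

Suppose that a connected image contains a leaf of bundle $b$ and a state outside that bundle and its stalk. Then it contains the $\ell$ edges that lead from this leaf to the spine. These edge sets are disjoint for different bundles, because different bundles use different stalks. Hence $n_S=0$ whenever $|S|>e/\ell$, except possibly when the pattern is unrooted and $S=\{b\}$.

In that remaining case, delete all the other bundles of pool $\ell$. The graphs obtained for $\xi_b=0$ and $\xi_b=1$ are isomorphic, by exchanging two hubs of the pool. So $n_{\{b\}}$ is constant. This proves the claim.

Now let the $\xi_b$ be independent Bernoulli variables with mean $x$. Then $\mathbb E\,\phi(\xi)$ is a polynomial in $x$ of degree at most $N/\ell$. By (8), it lies in $[0,M]$ for $x\in[0,1]$. Its derivative at $x=0$ is $\sum_b(\phi(e_b)-\phi(0))$, where $e_b$ is the $b$th unit vector. Therefore (4) gives
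$$
\sum_{b=1}^T\big(\phi(e_b)-\phi(0)\big)\le2(N/\ell)^2M. \tag{12}
$$
By Lemma A.3, $\psi=O^*(M/n)$ for all $\xi$. The same argument then gives
$$
\sum_{b=1}^T\psi(e_b)=T\psi(0)+O^*(M/n). \tag{13}
$$

We have $\phi(e_b)=q_{\sigma(e_b)}(T-1,u)$ and $\phi(0)=q_{\sigma^*}(T-1,0)$. It follows that
$$
\begin{aligned}
\sum_b\big(\phi(e_b)-\phi(0)\big)
&=u\sum_b\psi(e_b)+O^*\Big(M\frac{T^2}n+M\frac{Tu(T+u)}{n^2}\Big)\\
&=Tu\,\psi(0)+O^*(Mn^{-1/3}),
\end{aligned}
$$
where the first equality is due to (10), and the second follows from (13), $Tu\le n$ and $T=\lfloor n^{1/3}\rfloor$. Together with (12), this yields $Tu\,\psi(0)\le3(N/\ell)^2M$. The lemma follows because $\psi(0)=y^TAy$ and $Tu\ge\mu_\ell n/2$. ∎

We now combine the scales. Let
$$
\Lambda=\max\{y^TAy:\ |y_j|\le j\text{ for }j=0,\dots,N\}.
$$
Split a feasible $y$ into pieces $y^\ell$ supported on $\ell\le j<2\ell$. By Lemma A.3, $A'=A+\frac M{nN}I$ defines a seminorm on vectors with $y_0=0$. Since $\|y^\ell\|_2^2\le N\|y^\ell\|^2$, the bound of Lemma A.4 holds for $A'$ with $7$ in place of $6$. The triangle inequality gives
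$$
\sqrt{y^TA'y}\ \le\ \sqrt{\frac{7M}n}\ \sum_\ell\frac N\ell\,\frac{\|y^\ell\|}{\sqrt{\mu_\ell}}.
$$

In Cases (a) and (c), we use $\|y^\ell\|_2\le2\ell^{3/2}$ and $\mu_\ell\ge\sqrt{\ell/N}/20$. The sum is then $O\big(N^{5/4}\sum_\ell\ell^{1/4}\big)=O(N^{3/2})$. In Case (b), we use $\|y^\ell\|_\infty\le2\ell$ and $\mu_\ell\ge1/(20J)$. The sum is then $O(NJ^{3/2})$. Substituting the value of $M$, we obtain
$$
\Lambda=\begin{cases}O(\kappa N^3/n^2)&\text{in Cases (a) and (c)},\\ O(\kappa N^2J^3/n)&\text{in Case (b)}.\end{cases} \tag{14}
$$

### A.5 A direction of small curvature

Let $r$ be the indicator of the cycle states $2N+1,\dots,3N$, and let $v$ be its value function on $G_{\sigma^*}$. We use $v$ as a test direction, and bound $E=v^TH_{\sigma^*}v$ from both sides.

**Lower bound.** Since $1-\gamma^{5N+1}\le6N(1-\gamma)$,
$$
v_0\ge\frac{N\gamma^{3N}}{1-\gamma^{5N+1}}\ge\frac{\gamma^{3N}}{6(1-\gamma)}.
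$$
Every state of $\Omega$ reaches state $0$ of the cycle within $4N$ steps, so its value is at least $\gamma^{4N}v_0$. The diagonal of $D_{\sigma^*}$ sums to $1$ over $\Omega$. Hence
$$
E\ge v^TD_{\sigma^*}v\ge\frac{\gamma^{14N}}{36(1-\gamma)^2}. \tag{15}
$$

**Upper bound.** Regard $r$ also as the indicator of $\{2N+1,\dots,3N\}$ in $\mathbb Z$. Let $\tilde v$ be the sequence on $\mathbb Z$ that agrees with $v$ on the cycle states $1,\dots,5N$ and satisfies $\tilde v_j=r_j+\gamma\tilde v_{j+1}$ for all $j$. For $k\in\mathbb Z$, the window $\tilde v^{(k)}=(\tilde v_k,\dots,\tilde v_{k+N})$ satisfies
$$
\tilde v^{(k)}=\tilde v_kz-y^{(k)},\qquad y^{(k)}_j=\sum_{i=0}^{j-1}\gamma^{i-j}r_{k+i}.
$$
Thus $0\le y^{(k)}_j\le gj$, and $y^{(k)}=0$ unless $N<k\le3N$. By Lemma A.2, $A\tilde v^{(k)}=-Ay^{(k)}$.

The vector $H_{\sigma^*}v=B_{\sigma^*}r$ is supported within distance $N$ of the support of $r$, that is, on the cycle states $N+1,\dots,4N$. The ball of radius $N$ about each of these states is a path inside $\{1,\dots,5N\}$. At these states, $H_{\sigma^*}v$ therefore agrees with $H_{\sigma^*}[\mathbb Z]\tilde v$.

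At every other integer $i$, the vector $H_{\sigma^*}[\mathbb Z]\tilde v$ vanishes. This follows from (9), because every window that contains $i$ has $y^{(k)}=0$. Consequently,
$$
E=\sum_{i\in\mathbb Z}\tilde v_i\big(H_{\sigma^*}[\mathbb Z]\tilde v\big)_i
=\sum_{k}\tilde v^{(k)T}A\tilde v^{(k)}
=\sum_{k=N+1}^{3N}y^{(k)T}Ay^{(k)}
\le2Ng^2\Lambda, \tag{16}
$$
where the second equality is due to (9), the third follows from Lemma A.2, and the inequality is from the definition of $\Lambda$.

Combining (15) and (16) gives
$$
\Lambda\ge\frac{\gamma^{16N}}{72N(1-\gamma)^2}.
$$
Comparing this with (14) gives the claimed bound on $\kappa$ in each of the three cases. This completes the proof of Theorem 1. ∎

## B Proof of Theorem 2

On a deterministic chain, $\Delta_w(s)$ is linear in $(w,r)$ and is determined by the first $2m-1\le N$ transitions from $s$. So DSBE is $N$-local.

For any chain, let
$$
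Q_{st}=\mathbb E\big[\gamma^\tau\mathbf 1\{\tau<\infty,\ S_\tau=t\}\mid S_0=s\big],\qquad Y=I-Q.
$$
The strong Markov property gives $\Delta_v=0$, and hence $\Delta_w=-Y(w-v)$. Thus DSBE is consistent, and its Hessian is a positive multiple of $Y^TY$.

Let $\rho=\gamma^m$ and $a=\sqrt{n/m}\ge1$. Since $\tau\ge m$, the row sums of $Q$ are at most $\rho$. Along a fixed trajectory, different values of $k$ stop at different states, so the entries of $Q$ are at most $\rho/m$.

For $j\ge1$, it follows that $Q^j=Q^{j-1}Q$ has row sums at most $\rho^j$ and entries at most $\rho^j/m$. Each of its rows therefore has Euclidean norm at most $\rho^j/\sqrt m$, and $\|Q^j\|_2\le\|Q^j\|_F\le a\rho^j$. Hence
$$
\|Y\|_2\le2a,\qquad\|Y^{-1}\|_2\le1+\frac{a\rho}{1-\rho}\le\frac a{1-\rho}.
$$
This gives $\mathcal C\le4a^4/(1-\rho)^2$, which is the first bound.

For the second bound, let $D$ be diagonal with $D_{tt}=1+\sum_sQ_{st}$. By the Cauchy-Schwarz inequality, $\|Qw\|_2^2\le\sum_{s,t}Q_{st}w_t^2$. Therefore $Y^TY\preceq2D$.

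Conversely, let $y=Yw$. Then $w-y=\sum_{j\ge1}Q^jy$, so
$$
\|w-y\|_\infty\le\frac{\rho\,\|y\|_2}{\sqrt m\,(1-\rho)}.
$$
The entries of $D$ are at most $2a^2$, and its trace is at most $2n$. It follows that
$$
\sqrt{w^TDw}\le\sqrt2\,a\|y\|_2+\sqrt{2n}\,\|w-y\|_\infty\le\frac{\sqrt2\,a}{1-\rho}\|Yw\|_2.
$$
Thus $\mathcal C_{\rm diag}\le4a^2/(1-\rho)^2$.

If $N\le1/(1-\gamma)$, then $1-\rho\ge1-e^{-m(1-\gamma)}\ge m(1-\gamma)/2$. Together with $m\ge N/4$, this gives the last statement of the theorem. The matrix estimates above also apply to $Q=\gamma P$ with $m=1$, which gives the bound for MSBE stated in Section 5. ∎

## C Proof of Corollary 3

The matrix $\beta H$ is similar to the symmetric matrix $\beta^{1/2}H\beta^{1/2}$. Let $\nu_{\min}$ and $\nu_{\max}$ be its extreme eigenvalues. If they are positive, then $\nu_{\max}/\nu_{\min}\ge\mathcal C_{\rm diag}$.

For the iteration $w\leftarrow w-\beta Hw$, the condition $\varrho<1$ requires $0<\nu_{\min}\le\nu_{\max}<2$. Hence $1-\varrho\le\nu_{\min}\le2/\mathcal C_{\rm diag}$. For a scalar step-size, the same argument gives $1-\varrho\le2/\mathcal C$.

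Iteration (5) decouples along the eigenvectors of $\beta H$. For an eigenvalue $\nu$, it acts on $(\mathbf m,w)$ by the matrix
$$
Z_\nu=\begin{pmatrix}\lambda-\nu&\nu\\-\alpha(\lambda-\nu)&1-\alpha\nu\end{pmatrix},\qquad\det(I-Z_\nu)=\alpha\nu.
$$
Suppose that $\varrho<1$. The two eigenvalues $z_1,z_2$ of $Z_\nu$ are real or complex conjugate, and have modulus at most $\varrho$. Therefore
$$
(1-\varrho)^2\le(1-z_1)(1-z_2)=\alpha\nu\le4.
$$
Applying this to $\nu_{\min}$ and $\nu_{\max}$ gives $(1-\varrho)^2\le4\nu_{\min}/\nu_{\max}\le4/\mathcal C_{\rm diag}$.

The three time constants are thus at least $\mathcal C/2$, $\mathcal C_{\rm diag}/2$ and $\sqrt{\mathcal C_{\rm diag}}/2$, respectively. The corollary now follows from Parts (a) and (b) of Theorem 1. ∎
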